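# The Limits of Sign Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balles, Pedregosa and Le Roux (2020) explain when sign gradient descent (signGD) should beat gradient descent by relating the $\ell_\infty$-smoothness constant to the Hessian. Their comparison rests on upper bounds for one step-size rule, which leaves open what tuning can achieve. We prove lower bounds for optimally tuned nonincreasing schedules. The first holds for every positive definite Hessian separately. It shows that, up to a logarithmic factor, the worst-case linear rate of signGD is never better than that of gradient descent with the best diagonal preconditioner. A substantial gain over gradient descent therefore requires steep and flat eigenvectors to occupy different coordinates. We then determine how much signGD can lose. In dimension $d$ and with condition number $\kappa$, the existing guarantee is $\kappa d$ iterations per digit of accuracy. On quadratics, the exact order is $\kappa\sqrt d$. On general smooth strongly convex functions with $\kappa\ge d\log d$, the order $\kappa d$ cannot be improved in subexponentially many iterations.

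## 1 Introduction

Let $f\colon\mathbb R^d\to\mathbb R$ be smooth and strongly convex. Sign gradient descent minimizes $f$ by the iteration

$$x_{t+1}=x_t-\alpha_t\operatorname{sign}(\nabla f(x_t)),$$

where the sign acts on each coordinate and $\operatorname{sign}(0)=0$.

Balles et al. (2020) analyze this method through $L_\infty$, the smoothness constant in the maximum norm. They show that $L_\infty$ is favorable when the Hessian is concentrated on its diagonal and has outlier eigenvalues. Their comparison with gradient descent (GD), including their experiments on quadratics, uses the norm-scaled steps $\alpha_t=\|\nabla f(x_t)\|_1/L_\infty$. These steps become short whenever $L_\infty$ is large. The sensitivity to axis-alignment, and the loss of up to a factor $d$ against GD, could thus be artifacts of the step size. We ask how much of each survives tuning.

**Existing Lower Bounds.** Counterexamples in which a sign method is confined to a line go back to Karimireddy et al. (2019). Liu et al. (2023) give a lower bound for constant steps on a diagonal quadratic. Closest to this work, Ma et al. (2026) prove a lower bound on a particular ill-conditioned quadratic in two dimensions. We claim no novelty for that case of Theorem 1, or for the scalar Lemma 2.

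Tao et al. (2026) show that the $L_\infty$-based rate is tight for constant steps on nonconvex functions. Islamov et al. (2026) show that, on every quadratic, norm-scaled steps beyond the threshold $2/L_\infty$ diverge from some starting point. Anikin et al. (2026) characterize convergence for geometric schedules whose total length equals the initial radius. Xiao et al. (2024) identify a diagonal preconditioning effect of signSGD in high-dimensional regression. None of these works bounds the best achievable rate for an arbitrary given Hessian.

**Contributions.** We attach to each Hessian $H$ a number $K(H)$ that lower-bounds the cost of tuned signGD. Up to a logarithm, it is at least the best condition number $\kappa_{\rm diag}$ attainable by diagonal scaling. This gives a converse to the axis-alignment criterion of Balles et al.

We then improve their worst-case guarantee on quadratics by a factor $\sqrt d$ and show that this is optimal. Finally, we construct non-quadratic objectives on which the improvement disappears.

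| Objectives | Guarantee of Balles et al. | Upper bound | Lower bound |
|---|---|---|---|
| One quadratic | $\kappa_\infty$ | $\bar K(H)\le\kappa_\infty$ | $K(H)\gtrsim\kappa_{\rm diag}/\log(2d\kappa)$ |
| All quadratics | $\kappa d$ | $\kappa\sqrt d$ | $\kappa\sqrt d$ |
| General, $\kappa\ge d\log d$ | $\kappa d$ | $\kappa d$ | $\kappa d$ |

*Table 1. Iterations per digit of accuracy, up to constants. The last lower bound holds for up to $e^{\Omega(d)}$ iterations.*

## 2 Tuned Sign Gradient Descent

Since signGD commutes with translations, we place the minimizer at the origin. A *schedule* is a sequence

$$\tfrac14\ge\alpha_0\ge\alpha_1\ge\dots\ge\alpha_{T-1}>0 .$$

For a class $\mathcal F$ of objectives and $0<\varepsilon<1$, let $T(\mathcal F,\varepsilon)$ be the least length of a schedule that achieves $\min_{t\le T}\|x_t\|_\infty\le\varepsilon$ for all $f\in\mathcal F$ and all $\|x_0\|_\infty\le1$. Our upper bounds hold for the last iterate.

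For the single quadratic $\frac12x^\top Hx$ with $H\succ0$, we write $T(H,\varepsilon)$. Here the schedule may depend on all of $H$. We set $\|x\|_H^2=x^\top Hx$, $\kappa=\lambda_{\max}/\lambda_{\min}$, and

$$L_\infty=\max_{\|x\|_\infty\le1}\|Hx\|_1=\max_{s\in\{\pm1\}^d}s^\top Hs,\qquad \mu_\infty=\frac1{\max_i(H^{-1})_{ii}},\qquad \kappa_\infty=\frac{L_\infty}{\mu_\infty}.$$

The two expressions for $L_\infty$ agree by Cauchy–Schwarz and convexity. The triangle inequality and duality give

$$\|u\|_{H^{-1}}\le\|u\|_1/\sqrt{\mu_\infty},\qquad \|x\|_\infty\le\|x\|_H/\sqrt{\mu_\infty}.\tag{1}$$

Thus $\mu_\infty$ is the Polyak–Łojasiewicz constant in the maximum norm. Proposition 9 of Balles et al. gives norm-scaled signGD the rate $1-1/\kappa_\infty$, where $\kappa_\infty\le\kappa d$.

## 3 A Lower Bound for Every Hessian

We first split $L_\infty$ among the coordinates and use this split to trap the iterates. We then relate the resulting bound to diagonal preconditioning and to the eigenvectors of $H$. Proofs are collected in Appendix A.

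### 3.1 Splitting $L_\infty$ Among the Coordinates

Fix any $s\in\{\pm1\}^d$ with $s^\top Hs=L_\infty$, and define $h_i=s_i(Hs)_i$. These numbers sum to $L_\infty$.

**Lemma 1.** *We have $h_i\ge H_{ii}$ for all $i$, and*

$$x^\top Hx\le2\|x\|_\infty\sum_ih_i|x_i|\qquad\text{for all }x\in\mathbb R^d.$$

The inequality comes from the extremal argument behind the factorization theorem of Pisier (1986). We use the weights $h_i$ to define a componentwise condition number in the style of Skeel (1979):

$$K(H)=\max_i\sum_j|(H^{-1})_{ij}|\,h_j .$$

**Theorem 1.** *For every $H\succ0$,*

$$T(H,\varepsilon)\ge\frac{K(H)}{18}\log\frac1{18\varepsilon}.$$

An oscillation of amplitude $\alpha$ along $s$ changes the $j$-th partial derivative by $\alpha h_j$. It therefore hides from the sign any error whose gradient is smaller than this in every coordinate. The largest such error has size $\alpha K(H)$. Long steps leave it untouched, and about $K(H)$ short steps are needed to remove it.

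*Side note.* The trap is stable under perturbations. If $\nabla f(x)=Hx+o(\|x\|)$, Theorem 1 also holds for $x\mapsto f(\rho x)$ for all sufficiently small $\rho>0$. It thus applies near every nondegenerate minimum.

### 3.2 Relationship to Diagonal Preconditioning

Separable smoothness bounds $H$ by a diagonal matrix $D$, and GD can use such a bound as a preconditioner. The best resulting condition number is

$$\kappa_{\rm diag}(H)=\min\{k:\ H\preceq D\preceq kH\text{ for some diagonal }D\}.$$

With the optimal $D$, the iteration $x\mapsto x-D^{-1}Hx$ contracts $\|x\|_H$ by the factor $1-1/\kappa_{\rm diag}$.

**Proposition 1.** *For every $H\succ0$,*

$$K(H)\ge\frac{\kappa_{\rm diag}(H)}{10+4\log_2(d\kappa)}.$$

Whatever signGD gains in worst-case linear rate, a fixed rescaling of the coordinates gains as well, up to this logarithm.

### 3.3 Axis-Alignment Is Necessary

**Proposition 2.** *If $v,w$ are unit eigenvectors of $H$ with eigenvalues $\lambda,\lambda'$, then*

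$$\kappa_{\rm diag}(H)\ge\frac{\lambda}{\lambda'}\Big(\sum_i|v_i||w_i|\Big)^2 .$$

Let $\omega=\sum_i|v_i||w_i|$ for a top and a bottom eigenvector. The linear rate of tuned signGD then improves on the rate $1-1/\kappa$ of GD by a factor of at most $O(\log(2d\kappa)/\omega^2)$.

For a uniformly random eigenbasis, $\omega\to2/\pi$ in probability as $d\to\infty$. In such a basis, no spectrum yields more than a logarithmic gain, however large its outliers. Sparse eigenvectors do not suffice either, since $(e_1+e_2)/\sqrt2$ and $(e_1-e_2)/\sqrt2$ have $\omega=1$.

## 4 Quadratics Cost a Factor $\sqrt d$

We now ask how much signGD can lose. A worst case already occurs for the spectrum $(1,\dots,1,\kappa)$ used in the experiments of Balles et al.

**Proposition 3.** *Let $d\ge2$, $\kappa>1$ and $H=I+(\kappa-1)vv^\top$, where*

$$v=\Big(\cos\theta,\tfrac{\sin\theta}{\sqrt{d-1}},\dots,\tfrac{\sin\theta}{\sqrt{d-1}}\Big),\qquad 0<\theta<\tfrac\pi2 .$$

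*Then $K(H)\ge2(\kappa-1)\sqrt{d-1}\,\cos\theta\sin^3\theta$.*

A rotation by an angle of order $d^{-1/6}$ therefore erases the advantage of signGD. At $\theta=\pi/4$, its cost is at least of order $\kappa\sqrt d$.

For a matching upper bound, we replace the objective by the Lyapunov function $x_t^\top Hx_{t+1}$. This is an adaptation of the energy used for symmetric threshold networks (Goles-Chacc et al., 1985). Define

$$U=\max\{\|u\|_{H^{-1}}:\ \|y\|_\infty\le1,\ |u_i|\le|(Hy)_i|\text{ for all }i\},\qquad \bar K(H)=U/\sqrt{\mu_\infty}.$$

**Theorem 2.** *For every $H\succ0$, we have $\bar K(H)\le\min\{\kappa_\infty,\kappa\sqrt d\}$ and*

$$T(H,\varepsilon)\le\lceil36\bar K(H)\rceil\,\big\lceil\log_2(\sqrt{\kappa_\infty}/\varepsilon)\big\rceil .$$

**Corollary 1.** *Let $\mathcal Q_{d,\kappa}$ be the class of quadratics with $I/\kappa\preceq H\preceq I$. For $d,\kappa\ge2$ and $\varepsilon\le1/(100d\kappa)$,*

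$$T(\mathcal Q_{d,\kappa},\varepsilon)=\Theta\big(\kappa\sqrt d\,\log(1/\varepsilon)\big).$$

*Side note.* The improvement requires a different step size. On every quadratic, there is a starting point from which norm-scaled signGD needs at least $\kappa_\infty/4$ iterations to halve $\|x\|_\infty$. In Proposition 3 with $\theta=\pi/4$ and $\kappa\ge2$, this is of order $\kappa d$.

## 5 General Objectives Cost a Factor $d$

Let $\mathcal F_{d,\kappa}$ consist of the functions on $\mathbb R^d$ that are minimized at the origin and are $1$-smooth and $1/\kappa$-strongly convex in the Euclidean norm.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $d,\kappa\ge C$,*

$$\min\Big\{e^{cd},\ c\,\kappa\sqrt{d\min\{d,\kappa/\log\kappa\}}\,\log\frac1{8\varepsilon}\Big\}\ \le\ T(\mathcal F_{d,\kappa},\varepsilon)\ \le\ C\kappa d\log\frac{\kappa d}{\varepsilon}.$$

For $\kappa\ge d\log d$, both coefficients of $\log(1/\varepsilon)$ are of order $\kappa d$. Quadratics are therefore not the worst case for signGD.

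The construction uses three groups of coordinates as a *motor*. At each step, two groups with small gradients move one way, and a third with a large gradient moves the other way. Their mean can therefore move against the mean gradient. A similar imbalance drives the Adam counterexample of Reddi et al. (2018). Two further groups form a *clock*, which lets a single convex function steer the motor. The motor makes long sweeps that hide a persistent error in two other coordinates.

## 6 Conclusion

The need for axis-alignment survives tuning: on every quadratic, diagonal preconditioning accounts for the gain of signGD up to a logarithm. The factor $d$ in the analysis of Balles et al. can be reduced to exactly $\sqrt d$ on quadratics, and it is needed for general ill-conditioned objectives.

Our lower bounds concern worst-case starting points and predetermined nonincreasing steps. They do not cover momentum, noise, adaptive steps or cyclic schedules. The quantities $K$ and $\bar K$ can be far apart for an individual Hessian, and Theorem 3 leaves a gap when $\kappa$ is much smaller than $d$.

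## A Proofs

Both lower bounds use the total length of the short steps, $S(a)=\sum_{t:\alpha_t<a}\alpha_t$. Each step contributes exactly one to the integral

$$\int_0^\infty S(a)\,\frac{da}{a^2}=T.\tag{2}$$

They also use the following oscillation.

**Lemma 2.** *Let $a>0$, and let $n$ be the number of steps with $\alpha_t\ge a$. There are $\tau_0,\dots,\tau_n$ such that*

$$\tau_{t+1}=\tau_t-(-1)^t\alpha_t,\qquad(-1)^t\tau_t\ge a/2,\qquad|\tau_n|=a/2,\qquad|\tau_0|\le\max\{\tfrac14,\tfrac a2\}.$$

*Proof.* Set $a_n=a/2$ and $a_t=\alpha_t-a_{t+1}$ for $t<n$. The interval $I_t=[a/2,\alpha_t-a/2]$ is preserved by $u\mapsto\alpha_t-u$. Since $a_n\in I_{n-1}\subseteq\dots\subseteq I_0$, backward induction gives $a_t\in I_t$. Take $\tau_t=(-1)^ta_t$. ∎

### A.1 Proofs for Section 3

*Proof of Lemma 1.* Flipping $s_i$ changes $s^\top Hs$ by $4(H_{ii}-h_i)$, which cannot be positive.

For the second claim, assume $\|x\|_\infty=1$ and put $w_i=(1-|x_i|)s_i$. Both $w+x$ and $w-x$ lie in $[-1,1]^d$, so the parallelogram law gives $\|w\|_H^2+\|x\|_H^2\le L_\infty$. By convexity,

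$$\|w\|_H^2\ge L_\infty+2\langle Hs,w-s\rangle=L_\infty-2\sum_ih_i|x_i|.$$

Subtracting proves the claim. ∎

*Proof of Theorem 1.* Write $K=K(H)$. The displacement of the first coordinate at any time $t\le T$ belongs to a fixed set of at most $3^T$ numbers. A successful schedule therefore has $3^T\varepsilon\ge1$. This proves the theorem for $K<3$, so assume $K\ge3$.

Take a row $i$ attaining $K$, and choose $u_j=\pm h_j$ with $(H^{-1})_{ij}u_j\ge0$. Then $z=H^{-1}u$ has $\|z\|_\infty=K$. For $0<a\le1/K$, consider the line

$$x(\tau)=\tfrac a3z+\tau s .$$

*The line stays away from the minimizer.* Since $\|Hs\|_1=\|u\|_1=L_\infty$,

$$|\tau|L_\infty=\big|s^\top Hx(\tau)-\tfrac a3s^\top u\big|\le L_\infty\big(\|x(\tau)\|_\infty+\tfrac a3\big).$$

Together with $\|x(\tau)\|_\infty\ge aK/3-|\tau|$, this gives

$$\|x(\tau)\|_\infty\ge a(K-1)/6\ge aK/9 .$$

*Long steps stay on the line.* We have $(Hx(\tau))_j=h_j(\pm a/3+\tau s_j)$. For $|\tau|\ge a/2$, the sign of the gradient is therefore $\operatorname{sign}(\tau)s$. With $n$ and $\tau_t$ from Lemma 2, the points $x(\tau_0),\dots,x(\tau_n)$ form a trajectory of signGD. Its starting point has norm at most $1/3+1/4<1$.

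The remaining steps have total length $S(a)$, so every iterate satisfies $\|x_t\|_\infty\ge aK/9-S(a)$. Success therefore requires $S(a)\ge aK/18$ whenever $18\varepsilon/K\le a\le1/K$. Inserting this into (2) proves the theorem. ∎

For the side note, observe that $|\tau|\ge a/2$ implies $|(Hx(\tau))_j|\ge h_j|\tau|/3$ and $\|x(\tau)\|_\infty\le(K+1)|\tau|$. Close enough to the origin, an $o(\|x\|)$ perturbation changes none of these signs.

*Proof of Proposition 1.* Let $D=\operatorname{diag}(h)$. The spectral radius of $H^{-1}D$ is at most its largest absolute row sum, which is $K(H)$. Hence $D\preceq K(H)H$.

It remains to show $H\preceq(10+4\log_2(d\kappa))D$. Let $\|x\|_\infty=1$ and $m=\lceil\frac12\log_2(d\kappa)\rceil$. For $0\le k<m$, let $x^{(k)}$ retain the entries with $2^{-k-1}<|x_i|\le2^{-k}$, and let $x^{(m)}$ retain the rest. Lemma 1 gives $\|x^{(k)}\|_H\le2\|x^{(k)}\|_D$ for $k<m$. Since $L_\infty\le d\lambda_{\max}$,

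$$\|x^{(m)}\|_H^2\le4^{-m}L_\infty\le\lambda_{\min}\le\min_ih_i\le\|x\|_D^2 .$$

The triangle and Cauchy–Schwarz inequalities yield $\|x\|_H\le(2\sqrt m+1)\|x\|_D$. Finally, $(2\sqrt m+1)^2\le8m+2\le10+4\log_2(d\kappa)$. ∎

*Proof of Proposition 2.* Choose $x_i=\pm w_i$ with $x_iv_i\ge0$. If $D$ is diagonal and $H\preceq D\preceq kH$, then

$$\lambda\Big(\sum_i|v_i||w_i|\Big)^2\le x^\top Hx\le x^\top Dx=w^\top Dw\le k\lambda'.\qquad∎$$

### A.2 Proofs for Section 4

*Proof of Proposition 3.* The entries of $H$ are positive, so $s=\pm\mathbf 1$ and $h=H\mathbf 1$. In particular, $H^{-1}h=\mathbf 1$. For $j\ge2$,

$$h_j=1+(\kappa-1)\|v\|_1v_j\ge\kappa\sin^2\theta .$$

The matrix $H^{-1}=I-(1-1/\kappa)vv^\top$ is negative off the diagonal. Therefore

$$\sum_j|(H^{-1})_{1j}|h_j=1+2(1-1/\kappa)v_1\sum_{j\ge2}v_jh_j\ge2(\kappa-1)\sqrt{d-1}\,\cos\theta\sin^3\theta.\qquad∎$$

*Proof of Theorem 2.* Every $u$ in the definition of $U$ satisfies $\|u\|_1\le L_\infty$ and $\|u\|_2\le\lambda_{\max}\sqrt d$. With (1) and $\mu_\infty\ge\lambda_{\min}$, these give the two bounds on $\bar K$. Taking $u=Hs$ shows $U\ge\sqrt{L_\infty}$.

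Suppose $\|x_0\|_H\le\rho$. Put $b=\rho/8$ and run signGD with the constant step $\alpha=b/U$. We claim that $\|x_N\|_H\le\rho/2$ for $N=\lceil36\bar K\rceil$.

Write $g_t=Hx_t$, $s_t=\operatorname{sign}(g_t)$, $r_t=\|x_t\|_H$ and $E_t=x_t^\top Hx_{t+1}$. Since $\|\alpha s_t\|_H\le b$,

$$r_t(r_t-b)\le E_t\le r_t(r_t+b).\tag{3}$$

For $t\ge1$, symmetry of $H$ gives

$$E_{t-1}-E_t=\alpha\sum_i\big(|g_{t,i}|+g_{t,i}s_{t-1,i}\big),$$

and every summand is nonnegative.

Let $J=\{i:|g_{t,i}|>\alpha|(Hs_{t-1})_i|\}$. Because $g_{t-1}=g_t+\alpha Hs_{t-1}$, coordinates in $J$ have kept their sign, and their summands equal $2|g_{t,i}|$. The part of $g_t$ outside $J$ has $H^{-1}$-norm at most $\alpha U=b$. Since $r_t=\|g_t\|_{H^{-1}}$, inequality (1) gives $\sum_{i\in J}|g_{t,i}|\ge\sqrt{\mu_\infty}(r_t-b)$. Hence

$$E_{t-1}-E_t\ge2b\max\{r_t-b,0\}/\bar K .\tag{4}$$

We have $E_0\le72b^2$. If $r_t\ge2b$ for all $1\le t\le N$, then (4) gives $E_N\le0$, contradicting (3). So $r_t<2b$ for some such $t$, and $E_N\le E_t\le6b^2$. Now (3) gives $r_N\le3b\le\rho/2$.

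Apply the claim successively with $\rho=\sqrt{L_\infty},\ \sqrt{L_\infty}/2,\dots$. The resulting steps are nonincreasing and at most $1/8$. By (1), $\lceil\log_2(\sqrt{\kappa_\infty}/\varepsilon)\rceil$ stages suffice. ∎

*Proof of Corollary 1.* The preceding proof remains valid with $U$, $\mu_\infty$ and the initial $\rho$ replaced by their uniform bounds $\sqrt{\kappa d}$, $1/\kappa$ and $\sqrt d$. This gives one schedule for the whole class. For the lower bound, apply Theorem 1 to Proposition 3 with $\theta=\pi/4$. Dividing that Hessian by $\kappa$ does not change the iterates. ∎

For the side note, start at $x_0=H^{-1}e_i$, where $i$ maximizes $(H^{-1})_{ii}$. Then $\|x_0\|_\infty=1/\mu_\infty$ and $\|\nabla f(x_0)\|_1=1$. Let $\ell$ be the sum of the first $T$ norm-scaled steps. Cauchy–Schwarz, $\ell_\infty$-smoothness and convexity give

$$\frac{L_\infty\ell^2}{2T}\le\frac{L_\infty}2\sum_{t<T}\alpha_t^2\le f(x_0)-f(x_T)\le\ell .$$

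Halving the distance requires $\ell\ge1/(2\mu_\infty)$, and hence $T\ge\kappa_\infty/4$.

### A.3 Proofs for Section 5

*Proof of Theorem 3, upper bound.* Normalize $f(0)=0$. Suppose $f(x_0)\le\Delta$, and use the step $\alpha=\sqrt{\Delta/\kappa}/(4d)$. Smoothness gives

$$f(x_{t+1})\le f(x_t)-\alpha\|\nabla f(x_t)\|_1+\alpha^2d/2 .$$

While $f(x_t)\ge\Delta/2$, strong convexity gives $\|\nabla f(x_t)\|_1\ge\sqrt{\Delta/\kappa}$, so $f$ falls by at least $\Delta/(5\kappa d)$. No step raises $f$ by more than $\Delta/32$. After $\lceil3\kappa d\rceil$ steps, $f$ is therefore at most $0.6\Delta$. Repeat with $\Delta=d/2,\ 0.6\,d/2,\dots$, and use $\|x\|_\infty^2\le2\kappa f(x)$. ∎

*Proof of Theorem 3, lower bound.* Set

$$m=\Big\lfloor\frac{d-2}5\Big\rfloor,\quad\mu=\frac5\kappa,\quad\nu=\min\Big\{m,\frac\kappa{\log\kappa}\Big\},\quad\gamma=\sqrt{\frac m\nu}\ge1,\quad P=\Big\lfloor\frac1{1000\mu}\Big\rfloor .$$

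For $C$ large, $\mu\le10^{-4}$ and $\nu\ge6000$.

Fix a successful schedule of length $T$. We may assume $T+1\le e^{m/1600}$, since otherwise the bound holds. Hoeffding's inequality and a union bound then provide $\xi_0,\dots,\xi_T\in\{\pm1\}^m$ with $|\langle\xi_j,\xi_k\rangle|\le m/20$ for $j\ne k$.

Fix a scale $0<r\le1/2$ and the thresholds

$$A=\frac{2\mu r}\gamma,\qquad B=\frac{6000A}\nu=\frac{12000\gamma\mu r}m\le A .$$

Let $n_1$ and $n$ be the numbers of steps of size at least $A$ and at least $B$, respectively. We will show that

$$n-n_1\le10^{-4}\gamma/\mu^2\quad\Longrightarrow\quad r/2-S(B)\le\varepsilon.\tag{5}$$

The variables are $p,q\in\mathbb R$ and $z\in\mathbb R^{5m}$. Any remaining coordinates start and stay at zero. Split $z$ into three motor groups and two clock groups, each of size $m$. Let $e$ be the indicator vector of the motor coordinates.

*Step 1: A path for $z$.* Choose directions $\sigma_t=(-1)^t$ for $t<n_1$. For $n_1\le t<n$, let $\sigma_t\in\{\pm1\}$ be constant on consecutive *runs* of $P$ steps, with the sign alternating between runs. The last run may be shorter.

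Let $\Xi_t\in\mathbb R^{5m}$ equal $\xi_t$ on clock group $t\bmod2$ and zero elsewhere. Define $w_t\in\mathbb R^{5m}$ for $t<n$ as follows.

- Its clock part is $\Xi_t-\Xi_{t+1}$.
- It equals $-\frac43\sigma_t$ on one motor group and $\frac23\sigma_t$ on the other two. The exceptional group rotates cyclically, separately along the times with $\sigma_t=1$ and the times with $\sigma_t=-1$.

Then $\langle e,w_t\rangle=0$, $\|w_t\|_1=14m/3$ and $\operatorname{sign}(w_t)=w_t+\sigma_te/3$. For $t\le n$, put

$$b_t=\sum_{j=t}^{n-1}\alpha_jw_j,\qquad y_t=\sum_{j=t}^{n-1}\alpha_j\sigma_j,\qquad z_t=b_t+y_te/3 .$$

These satisfy $z_{t+1}=z_t-\alpha_t\operatorname{sign}(w_t)$ and $\langle e,z_t\rangle/m=y_t$.

Over any time interval, the sum of the $w_j$ has maximum norm at most $8/3$. The sum of the $\sigma_j$ has absolute value at most $P+1$, and at most $P$ for intervals starting at or after $n_1$. Since the steps are nonincreasing, summation by parts gives

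$$\|b_t\|_\infty\le3\alpha_t\quad\text{and}\quad|y_t|\le(P+1)\alpha_t\qquad(t<n),\tag{6}$$

$$\gamma|y_t|\le\gamma PA\le r/500\qquad(n_1\le t\le n).\tag{7}$$

*Step 2: A convex function that enforces the path.* Let $G_t=w_t+60\,\Xi_t$. It has the same signs as $w_t$, and its entries have magnitude at least $2/3$. Its squared Euclidean norm $\Gamma\le3725m$ is independent of $t$.

The clock part of $b_t$ is $\alpha_t\Xi_t$ minus a nonnegative combination of $\Xi_{t+1},\dots,\Xi_n$ whose coefficients sum to $\alpha_t$. Hence $\langle\Xi_t,b_t\rangle\ge\frac{19}{20}m\alpha_t$, while $\langle\Xi_j,b_t\rangle\le\frac1{10}m\alpha_t$ for $j\ne t$. By (6), $|\langle w_j,b_t\rangle|\le14m\alpha_t$. As $G_j\perp e$, we obtain

$$\langle G_t,z_t\rangle\ge43m\alpha_t,\qquad\langle G_j,z_t\rangle\le20m\alpha_t\quad(j\ne t).\tag{8}$$

Let $\Pi$ be the Euclidean projection onto the convex cone generated by the vectors $\hat G_j=(G_j,\sqrt{3\Gamma})$, $j<n$. Define

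$$\Phi(z)=\tfrac12\|\Pi(z,0)\|_2^2 .$$

This is half the squared distance from $(z,0)$ to the polar cone. So $\Phi$ is convex and $1$-smooth, it is minimized at zero, and its gradient consists of the first $5m$ entries of $\Pi(z,0)$.

Put $\lambda_t=\langle G_t,z_t\rangle/(4\Gamma)$. The residual $(z_t,0)-\lambda_t\hat G_t$ is orthogonal to $\hat G_t$. For $j\ne t$, (8) gives $\langle G_j,z_t\rangle\le2\Gamma\lambda_t$, whereas $\langle\hat G_j,\hat G_t\rangle\ge2\Gamma$. The residual thus has nonpositive inner product with every generator, and $\nabla\Phi(z_t)=\lambda_tG_t$. By (8), each entry of this gradient has magnitude at least $\alpha_t/600$.

*Step 3: The objective.* Let $\psi$ be the Huber function whose derivative $\psi'(v)$ clips $v$ to $[-2\mu r,2\mu r]$. Define

$$f(x)=\frac\mu2\|x\|_2^2+\Phi(z)+\psi(v),\qquad v=p+q+\frac{4\gamma}m\langle e,z\rangle .$$

The linear form $v$ has squared norm $2+48/\nu\le3$. Hence $f$ is $5$-smooth, $\mu$-strongly convex and minimized at zero, so $f/5\in\mathcal F_{d,\kappa}$.

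At $z=z_t$ with $t<n$, the quadratic term contributes at most $\mu(3+(P+1)/3)\alpha_t\le\alpha_t/1500$ to each entry of $\nabla_zf$. The Huber term contributes at most $8\gamma\mu r/m=B/1500\le\alpha_t/1500$. Together they cannot change a sign of $\nabla\Phi(z_t)$. Started at $z_0$, signGD therefore follows $z_0,\dots,z_n$, whatever the values of $p$ and $q$.

*Step 4: Long steps.* Take $\tau_0,\dots,\tau_{n_1}$ from Lemma 2 with $a=A$. The difference $\bar y=y_t-\tau_t$ is constant for $t\le n_1$. Evaluating it at $n_1$ and using (7) gives $\gamma|\bar y|\le r/500+\mu r\le r/400$. Set

$$p_t=r-2\gamma\bar y+\tau_t,\qquad q_t=-r-2\gamma\bar y+\tau_t\qquad(t\le n_1).$$

Then $v_t=(2+4\gamma)\tau_t$, so $\psi'(v_t)=(-1)^t2\mu r$. Since $|\pm r-2\gamma\bar y|<2r$, both partial derivatives

$$\partial_pf=\psi'(v)+\mu p,\qquad\partial_qf=\psi'(v)+\mu q$$

have sign $(-1)^t$. Thus $p_t,q_t$ are the iterates of signGD. The bounds $\|b_0\|_\infty\le3/4$ and $|\tau_0|\le1/4$ show that $\|x_0\|_\infty\le1$.

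*Step 5: Intermediate steps.* Write $W=(p+q)/2$ and $V=(p-q)/2$. At time $n_1$, we have $V=r$ and $|W|\le r/100$.

The bound on $W$ persists until time $n$. Indeed, if $|W|>r/200$, then (7) shows that $v$, and hence $\partial_pf+\partial_qf$, has the sign of $W$. In that case $W$ does not move away from zero. In every case it moves by at most $A\le r/5000$.

As long as $0\le V\le r$, we have $\partial_pf\ge\partial_qf$. So $V$ does not increase, and it decreases by at most $\alpha_t$. Moreover, $|p|,|q|<2r$, so $V$ is unchanged whenever $|v|\ge2\mu r$.

Within a run, $v$ moves monotonically, by at least $(4\gamma-2)\alpha_t\ge2\gamma\alpha_t$ per step. Consider the steps of the run that start with $|v|<2\mu r$. All but the last have total length at most $4\mu r/(2\gamma)=A$, and the last is shorter than $A$. Hence $V$ loses at most $2A$ per run.

Since $P\ge0.9/(1000\mu)$, the hypothesis of (5) allows at most $\gamma/(9\mu)+1\le\gamma/(8\mu)$ runs. The total loss is then at most $r/2$, so $\|x_t\|_\infty\ge V\ge r/2$ for all $t\le n$. The remaining steps have total length $S(B)$. This proves (5).

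*Step 6: Summing over scales.* By (5), every $r\in[4\varepsilon,1/2]$ satisfies

$$1\le\frac{4S(B)}r+\frac{10^4\mu^2}\gamma(n-n_1).$$

Integrate against $dr/r$. By (2), the first term contributes at most $48000\,\mu T/\sqrt{m\nu}$.

A given step is counted in $n-n_1$ only for $r$ in an interval whose endpoints have ratio $A/B\le\nu$. Using $\nu\log\nu\le\kappa=5/\mu$, the second term therefore contributes at most

$$\frac{10^4\mu^2T\log\nu}\gamma=\frac{10^4\mu^2T\,\nu\log\nu}{\sqrt{m\nu}}\le\frac{50000\,\mu T}{\sqrt{m\nu}} .$$

It follows that

$$T\ge\frac{\kappa\sqrt{m\nu}}{5\cdot10^5}\log\frac1{8\varepsilon},$$

which is the stated lower bound. ∎
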